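# EXCEPTIONAL SETS FOR THE PARAMETRIC RATE IN THE ESTIMATION OF GINI SEPARATION MEASURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $J$ be Gini separation measure between a continuous distribution function $F$ and a distribution function $G\ll F$. Two independent samples of comparable sizes are observed. Gijbels and Mielniczuk (1995) asked whether their kernel estimator of $J$ has the almost sure rate $O((\log n/n)^{1/2})$. For grade densities with a Lipschitz derivative, it is shown that each density admits a bandwidth sequence giving this rate, but that no deterministic sequence works for all of them. To measure the extent of the failure, $G$ is mixed with a fixed, equally smooth alternative whose density ratio has a Lipschitz distribution function. We study the Hausdorff dimension of the set of mixing proportions at which the rate fails. Its supremum over $G$ equals $1/5$ for the kernel estimator with the best deterministic bandwidths. It is at least $1/7$ for every estimator, and a rank statistic with estimated scores attains $1/7$. For Hölder smoothness $s>1$ the optimal value is $1/(4s-1)$. It is also found for every rate exponent between $s/(2s+1)$ and $1/2$.

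*Key words and phrases:* Gini separation measure, grade density, Hausdorff dimension, individual lower bound, kernel estimation, moment matching, parametric rate, rank statistic.

## 1. Introduction

Let $F$ be a continuous distribution function and let $G$ have Radon-Nikodym derivative $h$ with respect to $F$. Then $h=g\circ F$, where the grade density $g$ is the density of $F(Y)$ for $Y\sim G$. This paper concerns the estimation of Gini separation measure

$$J(g)=\frac12\int_0^1\!\!\int_0^1|g(u)-g(v)|\,du\,dv. \tag{1.1}$$

The number $(1+J)/2$ is the area under the optimal ROC curve. We use (1.1) for any integrable function. It defines a seminorm with $J(f)\le\|f\|_1$.

We observe i.i.d. samples $X_1,\dots,X_n$ from $F$ and $Y_1,\dots,Y_m$ from $G$. Throughout, the two samples are independent, and $m=m(n)$ is such that $m/n$ is bounded away from $0$ and $\infty$. Put $\rho_n=\log n/n$. Let $C^s$ be the space of functions on $[0,1]$ whose derivative of order $\lceil s\rceil-1$ is Hölder continuous with exponent $s-\lceil s\rceil+1$. Let $\mathcal G_s$ be the set of probability densities in $C^s$. In particular, $\mathcal G_2$ contains all two times boundedly differentiable densities.

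Building on Ćwik and Mielniczuk (1989), Gijbels and Mielniczuk (1995) introduced the estimator

$$\hat J=\frac1{2n^2}\sum_{i,j}|\hat h(X_i)-\hat h(X_j)|,\qquad \hat h(x)=\frac1m\sum_{i=1}^mW_b(F_n(x),F_n(Y_i)). \tag{1.2}$$

Here $F_n$ is the empirical distribution function of the first sample, $K_b=b^{-1}K(\cdot/b)$, and

$$W_b(u,v)=K_b(u-v)+K_b(u+v)+K_b(u+v-2).$$

We take $K$ to be a symmetric Lipschitz probability density vanishing outside $[-A,A]$, which includes their kernels. A deterministic sequence $b=b_n$ is called *admissible* if $b_n\to0$ and $nb_n^2/\log n\to\infty$.

Their Theorem 3.1 gives $|\hat J-J|=O((\rho_n/b_n)^{1/2}+b_n^2)$ almost surely (a.s.), which is at best $O(\rho_n^{2/5})$. They left open whether $\hat J$ has the parametric rate $O(\rho_n^{1/2})$.

This is a question about a fixed pair $(F,G)$. We therefore ask for how many fixed pairs a given rate can hold, and we count them along mixtures. Fix a second grade density $q$ and put

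$$g_\theta=(1-\theta)g+\theta q,\qquad \theta\in\,]0,1[.$$

**Definition 1.1.** For an estimator $T=\{T_n\}$, the *exceptional set* $\mathcal E_\gamma(T,g)$ consists of those $\theta$ for which the statement "$|T_n-J(g_\theta)|=O(\rho_n^\gamma)$ a.s." is false when the second sample has grade density $g_\theta$.

For upper bounds we assume that, for some $L$ and with $\lambda$ denoting Lebesgue measure,

$$\lambda\{u:q(u)\in I\}\le L\lambda(I)\quad\text{for every interval } I. \tag{1.3}$$

This is a global form of condition (3.5) of Gijbels and Mielniczuk (1995). It holds, for example, for the Lehmann alternative $F^2$, where $q(u)=2u$. No condition of this kind is imposed on $g$.

Let $\dim$ denote Hausdorff dimension. If $q\in\mathcal G_2$ satisfies (1.3), our results give

$$\min_{\{b_n\}}\ \sup_{g\in\mathcal G_2}\dim\mathcal E_{1/2}(\hat J,g)=\frac15,\qquad \min_T\ \sup_{g\in\mathcal G_2}\dim\mathcal E_{1/2}(T,g)=\frac17. \tag{1.4}$$

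The first minimum is over admissible sequences and the second is over all estimators. Thus, with suitable bandwidths, $\hat J$ has the parametric rate at almost every point of every such family of mixtures. Another estimator has smaller exceptional sets in the worst case, and $1/7$ is the limit of such improvements.

The closest lower bounds are those for the $L_1$ norm in Gaussian models, due to Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011) and Han, Jiao and Mukherjee (2020). For signals of smoothness $s$ the minimax rate there is $n^{-s/(2s+1)}$ up to logarithms. We borrow their use of priors with matching moments. Their least favourable functions change with $n$, so these results do not describe the set of fixed functions at which estimation is slow.

Lower bounds at one fixed function, obtained by superposing perturbations at many scales, appear in Birgé (1986) and Antos, Györfi and Kohler (2000). Our perturbations must work simultaneously on a fractal set of parameters of the largest possible dimension. Fraysse (2013) showed that standard procedures for estimating a whole function are slow at almost every function, in contrast with (1.4). Hajek and Kang (2022) and Ushio, Ishida and Sugiyama (2026) estimate the optimal ROC area from observed likelihood ratios or soft labels, which are not available here.

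Section 2 contains the lower bound for arbitrary estimators and an estimator attaining it. In Section 3 the same tools are applied to $\hat J$. The longer proofs are collected in the Appendix. The letters $C$ and $c$ denote positive constants which may change from line to line. The inequalities of Bernstein, McDiarmid and Efron-Stein are used in their standard forms (see Boucheron, Lugosi and Massart (2013)).

## 2. The Main Result

We begin with three lemmas needed for the upper bounds. Put $R_i=nF_n(Y_i)$ and $\Delta_j=[j/(n+1),(j+1)/(n+1)[$ for $j=0,\dots,n$. The *rank histogram* is the probability density

$$\tilde f_n(u)=\frac{n+1}{m}\,\#\{i:R_i=j\},\qquad u\in\Delta_j .$$

**Lemma 2.1.** *Let the second sample have a Lipschitz grade density $f$. There is a constant $C$, depending only on $f$ and the bounds on $m/n$, such that*

$$P\Big\{\Big|\int\phi\,(\tilde f_n-f)\Big|>C(Bx/n)^{1/2}\Big\}\le Ce^{-x}$$

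*whenever $\|\phi\|_1\le1$, $\|\phi\|_\infty\le B$, $B\ge1$ and $1\le x\le n/B$.*

The proof is in the Appendix. For a bounded function $f$ on $[0,1]$, define

$$a_f(u)=\int_0^1\operatorname{sgn}(f(u)-f(v))\,dv,\qquad M_f(\delta)=\lambda^2\{(u,v):|f(u)-f(v)|\le\delta\}.$$

A bound on $M_f$ is a margin condition of the type used in ranking (cf. Clémençon, Lugosi and Vayatis (2008)). The next lemma is the usual comparison argument for plug-in rules (cf. Audibert and Tsybakov (2007)).

**Lemma 2.2.** *We have $\int a_ff=J(f)$. If $\|f_1-f\|_\infty\le\varepsilon$, then both $J(f)-\int a_{f_1}f$ and $J(f_1)-\int a_ff_1$ lie in $[0,2\varepsilon M_f(2\varepsilon)]$.*

**Proof.** Put $D=f(u)-f(v)$ and $D_1=f_1(u)-f_1(v)$. By antisymmetry, $\int a_{f_1}f=\frac12\iint D\operatorname{sgn}D_1$. This gives the first claim and shows that the two differences equal

$$\frac12\iint(|D|-D\operatorname{sgn}D_1)\quad\text{and}\quad\frac12\iint(|D_1|-D_1\operatorname{sgn}D). \tag{2.1}$$

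The integrands are nonnegative and vanish unless $\operatorname{sgn}D\ne\operatorname{sgn}D_1$. In that case $|D|+|D_1|=|D-D_1|\le2\varepsilon$. ∎

**Lemma 2.3.** *Let $q$ satisfy (1.3), let $g$ be bounded and measurable, and let $0<\alpha<1/2$. Then $M_{g_\theta}(\delta)=O(\delta^\alpha)$ as $\delta\to0$, for all $\theta$ outside a set of dimension at most $\alpha/(2-\alpha)$.*

This is a statement about projections of the planar law of $(g(U),q(U))$, with $U$ uniform. The energy method of Kaufman (1968) leads to the bound $\alpha$, which would not suffice here. Related improvements for projections of sets are due to Oberlin (2012). The proof in the Appendix uses the counting argument of Córdoba (1977).

We turn to the lower bound. The first step is a density whose mixtures with $q$ are very flat somewhere, for a whole Cantor set of proportions. The construction is in the spirit of Whitney (1935). Put

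$$w_l=2^{-l-2}\Big(1+\frac1{l+1}\Big),\qquad \eta_l=w_l-2w_{l+1}=\frac{2^{-l-2}}{(l+1)(l+2)} .$$

Let $\mathcal I_0=\{[1/4,3/4]\}$. Obtain $\mathcal I_{l+1}$ by removing from each interval of $\mathcal I_l$ its open middle part of length $\eta_l$, which leaves a left and a right child. Then $\mathcal I_l$ consists of $2^l$ intervals of length $w_l$, at mutual distances greater than $2\eta_l$.

Let $\mathcal C$ be the limiting Cantor set, and let $\nu$ be the probability measure on $\mathcal C$ giving mass $2^{-l}$ to each $I\in\mathcal I_l$. For $x\in\mathcal C$, let $Q_l(x)$ be the interval of $\mathcal I_l$ containing $x$.

For $I\in\mathcal I_l$, $l\ge1$, choose an infinitely differentiable $\chi_I$ with values in $[0,1]$. We require that it equals $1$ on $I$, vanishes outside the $\eta_l$-neighbourhood of $I$, and satisfies $\|\chi_I^{(i)}\|_\infty\le C_i\eta_l^{-i}$. Functions of the same level have disjoint supports. Hence, for every $t>0$,

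$$\Big\|\sum_{I\in\mathcal I_l}c_I\chi_I\Big\|_{C^t}\le C_t\,l^{2t}2^{tl}\qquad\text{if all }|c_I|\le1. \tag{2.2}$$

Moreover, each $\chi_I$ of level $l$ is constant on every interval of level $k\ge l$.

**Lemma 2.4.** *Let $s>1$, $q\in\mathcal G_s$ and $r>3s$. There are $g^0\in\mathcal G_s$ with $g^0\ge3/4$ and a continuous map $x\mapsto\theta_x$ from $\mathcal C$ to $]0,1/2[$ such that*

(a) *the oscillation of $g^0_{\theta_x}$ on $Q_k(x)$ is at most $C2^{-rk}$ for all $x$ and $k$;*

(b) *$\dim\{\theta_x:x\in S\}\ge1/(r-1)$ for every Borel set $S\subset\mathcal C$ with $\nu(S)>0$.*

**Proof.** Define

$$\Lambda=\sum_{l\ge1}2^{-(r-1)l}\sum_{\substack{I\in\mathcal I_l\\ I\text{ a right child}}}\chi_I,\qquad\tau=\tau_0(1+\Lambda),\qquad g^0(u)=c_*-\int_0^u\tau(v)q'(v)\,dv,$$

where $c_*$ makes $\int g^0=1$. By (2.2), $\Lambda\in C^t$ for all $t<r-1$, so $g^0\in C^s$. Take $\tau_0>0$ so small that $\tau<1$ and $g^0\ge3/4$, and put $\theta_x=\tau(x)/(1+\tau(x))$. Then

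$$(g^0_{\theta_x})'(u)=(1-\theta_x)(\tau(x)-\tau(u))q'(u).$$

The first $k$ terms of $\Lambda$ are constant on $Q_k(x)$. The derivative is therefore $O(2^{-(r-1)k})$ there, which proves (a).

If $x,x'\in\mathcal C$ are first separated at level $l$, then $|\Lambda(x)-\Lambda(x')|\ge\frac23\,2^{-(r-1)l}$, since $r>3$. Hence $\nu\{x:\theta_x\in I\}\le C\lambda(I)^{1/(r-1)}$ for every interval $I$. Summing over a cover of $\{\theta_x:x\in S\}$ proves (b). ∎

The second step places perturbations on the flat pieces. They change $J$ in a way that the data cannot detect, and they preserve flatness at all finer scales. We write $P_f$ for probability when the grade density is $f$.

**Lemma 2.5.** *In the setting of Lemma 2.4, let $\beta>s(1+2/r)/(2s+1)$. There are a random density $g\in\mathcal G_s$ and integers $n_j\to\infty$ such that, for every estimator $T$ and every $x\in\mathcal C$,*

$$\liminf_{j\to\infty}E\,P_{g_{\theta_x}}\{|T_{n_j}-J(g_{\theta_x})|>n_j^{-\beta}\}\ge\frac13,$$

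*where $E$ averages over $g$.*

The proof is in the Appendix.

We now define the estimator which attains the lower bound. Split both samples into halves. Let $\tilde f^{(1)}$ be the rank histogram of the first halves and $\tilde f^{(2)}$ that of the second halves. Divide $[0,1]$ into $\lceil\rho_n^{-1/(2s+1)}\rceil$ equal bins. Let $\bar f$ be the $L_2$ projection of $\tilde f^{(1)}$ on the functions which are polynomials of degree less than $s$ on each bin. Put

$$J^*=\int a_{\bar f}\,\tilde f^{(2)} .$$

This is a linear rank statistic with estimated scores (cf. Behnen and Neuhaus (1989)). It uses $s$, but not $F$, $q$, $\theta$ or $\gamma$.

**Theorem 2.1.** *Let $s>1$, $q\in\mathcal G_s$ and $s/(2s+1)<\gamma\le1/2$. Put*

$$d_s(\gamma)=\frac{(2s+1)\gamma-s}{3s-(2s+1)\gamma}.$$

(a) *For every estimator $T$ and every $d<d_s(\gamma)$ there are $g\in\mathcal G_s$, $\beta<\gamma$ and a set $\Theta\subset\,]0,1[$ with $\dim\Theta>d$ such that*

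$$\limsup_{n\to\infty}P_{g_\theta}\{|T_n-J(g_\theta)|>n^{-\beta}\}\ge\frac14\qquad\text{for all }\theta\in\Theta .$$

*This holds even if $T$ depends on $F$, on $q$ and, measurably, on $\theta$.*

(b) *If $q$ satisfies (1.3), then $\dim\mathcal E_\gamma(J^*,g)\le d_s(\gamma)$ for every $g\in\mathcal G_s$.*

*Consequently, under (1.3),*

$$\min_T\sup_{g\in\mathcal G_s}\dim\mathcal E_\gamma(T,g)=d_s(\gamma),$$

*and for the parametric rate this value is $d_s(1/2)=1/(4s-1)$.*

**Proof.** Define $\alpha$ by $\gamma=s(1+\alpha)/(2s+1)$. Then $0<\alpha\le1/(2s)<1/2$ and $d_s(\gamma)=\alpha/(2-\alpha)$.

(a) Choose $r>2/\alpha$ with $1/(r-1)>d$. Then $r>4s$, and Lemma 2.5 applies with some $\beta<\gamma$. Let $\pi_j(g,x)$ denote the probability in that lemma. By the Fatou and Fubini theorems,

$$E\int\limsup_j\pi_j(g,x)\,\nu(dx)\ge\frac13 .$$

Hence, for some realization $g$, the set $S=\{x:\limsup_j\pi_j(g,x)\ge1/4\}$ has positive $\nu$-measure. Take $\Theta=\{\theta_x:x\in S\}$ and use Lemma 2.4(b). Since $\beta<\gamma$, we also have $\Theta\subset\mathcal E_\gamma(T,g)$.

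(b) Let $f=g_\theta$ and let $b$ be the bin width. The projection of $f$ is uniformly within $Cb^s$ of $f$. On each bin, the Legendre coefficients of the projection of $\tilde f^{(1)}-f$ have the form $\int\phi(\tilde f^{(1)}-f)$, with $\|\phi\|_1\le C$ and $\|\phi\|_\infty\le C/b$. Lemma 2.1 with $x=3\log n$ and the Borel-Cantelli lemma give

$$\|\bar f-f\|_\infty=O(\rho_n^{s/(2s+1)})\quad\text{a.s.}$$

Since $|a_{\bar f}|\le1$, Lemma 2.1 applied conditionally on the first halves gives $J^*-\int a_{\bar f}f=O(\rho_n^{1/2})$ a.s. If $M_f(\delta)=O(\delta^\alpha)$, Lemma 2.2 now yields

$$|J^*-J(f)|=O\big(\rho_n^{1/2}+\rho_n^{s(1+\alpha)/(2s+1)}\big)=O(\rho_n^\gamma)\quad\text{a.s.}$$

Lemma 2.3 completes the proof. ∎

**Remark 2.1.**

(i) If $s=2$ and $q$ is two times boundedly differentiable, then so are the densities constructed in (a). Hence no estimator has a rate $O(\rho_n^\gamma)$ with $\gamma>2/5$ at every such density. The exponent $2/5$ obtained by Gijbels and Mielniczuk (1995) is thus the best possible under their assumptions, even with constants depending on the density.

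(ii) Condition (1.3) cannot simply be dropped. For $q\equiv1$ we have $g^0\equiv1$, and Lemma 2.4(a) holds for any choice of $\theta_x$. Choose $\theta_x$ uniformly distributed on $[1/8,3/8]$ under $\nu$. The proof of (a) then gives an exceptional set of positive Lebesgue measure.

## 3. Applications

We apply these tools to $\hat J$, first at a single grade density and then along mixtures. Write $W_bf(u)=\int_0^1W_b(u,v)f(v)\,dv$. For small $b$, the kernel $W_b$ is nonnegative and symmetric on $[0,1]^2$, integrates to $1$ in each variable, and vanishes for $|u-v|>Ab$. For a grade density $f$, put

$$\hat f=W_b\tilde f_n,\qquad Z=W_b(\tilde f_n-f).$$

**Lemma 3.1.** *Let $f\in\mathcal G_2$ and let $\{b_n\}$ be admissible. Then*

$$\hat J=J(\hat f)+o(n^{-1/2})=J(f+Z)+O(b^2)+o(n^{-1/2}), \tag{3.1}$$

*with deterministic error bounds. Moreover, for any deterministic functions $a_n$ with $|a_n|\le1$,*

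$$\|Z\|_\infty=O((\rho_n/b)^{1/2}),\qquad\int a_nZ=O(\rho_n^{1/2})\qquad\text{a.s.} \tag{3.2}$$

**Proof.** Put $v^*=j/n$ for $v\in\Delta_j$. Then $\hat J=J(\check f)$, where

$$\check f(u)=\int W_b(\lceil nu\rceil/n,v^*)\tilde f_n(v)\,dv.$$

Each argument of $W_b$ has been moved by at most $1/n$. For fixed $v$, this changes $W_b$ by at most $C/(nb^2)$, on a set of $u$ of measure at most $Cb$. Hence $\|\check f-\hat f\|_1\le C/(nb)=o(n^{-1/2})$.

By Taylor's formula, $W_bf-f$ is $O(b^2)$ on $[Ab,1-Ab]$ and $O(b)$ elsewhere. Therefore

$$\|W_bf-f\|_1=O(b^2),\qquad\|W_bf-f\|_2^2=O(b^3), \tag{3.3}$$

and (3.1) follows.

For the first part of (3.2), apply Lemma 2.1 with $\phi=W_b(u,\cdot)$ and $x=4\log n$, for $u$ in a grid of mesh $n^{-2}$. This suffices because $Z$ has Lipschitz constant $O(b^{-2})$. For the second part take $\phi=W_ba_n$ and $B=1$. ∎

Call $f$ *flat of order $r$* if, for every small $w$, there is an interval of length $w$ on which $f$ oscillates by at most $Cw^r$.

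**Theorem 3.1.** *Let the grade density $f$ belong to $\mathcal G_2$ and let $2/5<\gamma\le1/2$. In (a)–(c), let $\{b_n\}$ be admissible.*

(a) *If $M_f(\delta)=O(\delta^\alpha)$ for some $\alpha\ge0$, then*

$$|\hat J-J(f)|=O\big(\rho_n^{1/2}+b_n^2+(\rho_n/b_n)^{(1+\alpha)/2}\big)\quad\text{a.s.}$$

(b) *If $\inf|f'|>0$ and $\limsup b_n\rho_n^{-\gamma/2}=\infty$, then $\liminf\rho_n^{-\gamma}(\hat J-J(f))=-\infty$ a.s.*

(c) *If $\inf f>0$, $f$ is flat of order $r>(4-2\gamma)/(5\gamma-2)$, and $b_n=O(\rho_n^{\gamma/2})$, then $\rho_n^{-\gamma}(\hat J-J(f))\to\infty$ in probability.*

(d) *There is an admissible sequence, depending on $f$, for which $|\hat J-J(f)|=O(\rho_n^{1/2})$ a.s.*

**Proof.** Part (a) follows from Lemma 3.1 and Lemma 2.2 with $f_1=f+Z$.

For (b), pass to a subsequence along which $b^2/\rho_n^\gamma\to\infty$. Then $\rho_n=o(b^4)$. Suppose $f$ is increasing, so that $a_f(u)=2u-1$. The decreasing case differs only in the sign of $a_f$.

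Put $e=|\hat f-f|$ and consider the second integrand in (2.1) with $f_1=\hat f$. It is at most $2(e(u)+e(v))$, and it vanishes unless $|u-v|\le C(e(u)+e(v))$. Split the integral according to which of $e(u)$ and $e(v)$ is larger. By (3.2) and (3.3),

$$0\le J(\hat f)-\int a_f\hat f\le C\int e^2=O(b^3+\rho_n/b)=o(b^2)\quad\text{a.s.}$$

Furthermore,

$$\int a_f\hat f=J(f)+\int(W_ba_f-a_f)f+\int a_fZ.$$

On $[0,Ab]$ we have $W_ba_f(u)-a_f(u)=4\int K(t)(bt-u)_+dt$. This function is nonnegative, with integral $b^2\int t^2K(t)\,dt$. The difference $W_ba_f-a_f$ is antisymmetric about $1/2$ and vanishes on $[Ab,1-Ab]$. Thus, along the subsequence,

$$b^{-2}(\hat J-J(f))\to-|f(1)-f(0)|\int t^2K(t)\,dt<0\quad\text{a.s.},$$

which proves (b). Parts (c) and (d) are proved in the Appendix. ∎

**Remark 3.1.** For $\gamma=1/2$ the condition in (c) is $r>6$. By (b) and (c), no admissible sequence gives the parametric rate at both $2u$ and $1+(u-1/2)^7$.

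The same is true of the two introductory examples of Gijbels and Mielniczuk (1995), for suitable parameters. Exponential laws with parameters $1$ and $2$ give $f(u)=2(1-u)$, to which (b) applies. Now take $F=N(0,1)$ and $G=pF+(1-p)N(0,\sigma^2)$, with $0<p<1$ and $\sigma^2<1/7$. Then $f\in\mathcal G_2$, $f\ge p$, and $f(u)=p+u^{\sigma^{-2}-1+o(1)}$ as $u\to0$, so (c) applies.

The open problem therefore has a negative answer if deterministic bandwidths are chosen without knowledge of $f$. By (d), it has a positive answer if they may depend on $f$.

**Theorem 3.2.** *Let $q\in\mathcal G_2$ satisfy (1.3) and let $2/5<\gamma\le1/2$. Then*

$$\min_{\{b_n\}}\sup_{g\in\mathcal G_2}\dim\mathcal E_\gamma(\hat J,g)=\frac{5\gamma-2}{6-7\gamma}.$$

*The minimum is over admissible sequences and is attained by $b_n=\rho_n^{\gamma/2}$.*

**Proof.** Put $\alpha=(5\gamma-2)/(2-\gamma)\in\,]0,1/3]$. The right-hand side equals $\alpha/(2-\alpha)$. For $b_n=\rho_n^{\gamma/2}$, the bound in Theorem 3.1(a) is $O(\rho_n^\gamma)$. Lemma 2.3 then gives the upper bound.

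Now let $\{b_n\}$ be any admissible sequence. If $\limsup b_n\rho_n^{-\gamma/2}=\infty$, take $g(u)=2u$. For all small $\theta$ we have $g_\theta'\ge1$, so by Theorem 3.1(b) the exceptional set contains an interval.

Otherwise take $r>2/\alpha\ge6$ and $g=g^0$ from Lemma 2.4. Every $g^0_{\theta_x}$ is bounded away from zero and flat of order $r$. By Theorem 3.1(c), every $\theta_x$ is exceptional, so the dimension is at least $1/(r-1)$. Let $r\downarrow2/\alpha$. ∎

**Remark 3.2.** Since $d_2(\gamma)=(5\gamma-2)/(6-5\gamma)$, the estimator $\hat J$ with admissible bandwidths misses the optimal dimension for every $\gamma\in\,]2/5,1/2]$. The case $\gamma=1/2$ is (1.4). Data-driven bandwidths are covered by Theorem 2.1(a), but not by Theorem 3.2.

Gijbels and Mielniczuk (1995) also allow dependence between the samples. Our lower bounds hold a fortiori in that larger model, whereas our upper bounds use independence.

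## Appendix

**Proof of Lemma 2.1.** We may take $F$ uniform on $[0,1]$. Let $D_0,\dots,D_n$ be the lengths of the spacings of the first sample, and let $p_j$ be the integral of $f$ over the $j$th spacing. Let $\phi_j$ be the average of $\phi$ over $\Delta_j$. Then $\int\phi\tilde f_n=m^{-1}\sum_i\phi_{R_i}$. Given the first sample, the $R_i$ are i.i.d. with law $(p_j)$.

Put $\kappa=\sup|F_n-F|$. Every point of the $j$th spacing is within $\kappa$ of $j/n$, so

$$|p_j-f(j/n)D_j|\le C\kappa D_j. \tag{A.1}$$

The Dvoretzky-Kiefer-Wolfowitz inequality (Massart (1990)) gives $P\{\kappa>(x/n)^{1/2}\}\le2e^{-2x}$.

Represent $D_j=V_j/\sum_iV_i$ with independent standard exponential $V_j$. Let $c_0,\dots,c_n$ have average $\bar c$, and suppose $\max|c_j|\le CB$ and $\sum|c_j|\le Cn$. Then

$$\sum_jc_jD_j-\bar c=\frac{\sum_j(c_j-\bar c)(V_j-1)}{\sum_jV_j}.$$

By Bernstein's inequality and $Bx\le n$, the numerator is at most $C(nBx)^{1/2}$ in absolute value, except with probability $2e^{-x}$. The denominator is at least $e^{-2}(n+1)$, except with probability $e^{-n-1}\le e^{-x}$.

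Apply this with $c_j=|\phi_j|$ and with $c_j=\phi_jf(j/n)$. In the second case $|\bar c-\int\phi f|\le C/n$. Together with (A.1) we obtain, with probability at least $1-Ce^{-x}$,

$$\sum_j|\phi_j|p_j\le C,\qquad\Big|\sum_j\phi_jp_j-\int\phi f\Big|\le C(Bx/n)^{1/2}. \tag{A.2}$$

On this event the $\phi_{R_i}$ are bounded by $B$ and have conditional second moment at most $CB$. A conditional application of Bernstein's inequality finishes the proof. ∎

**Proof of Lemma 2.3.** We have $g_\theta=(1-\theta)f_\tau$, where $f_\tau=g+\tau q$ and $\tau=\theta/(1-\theta)$. This change of parameter preserves dimension, so it suffices to treat $f_\tau$.

For $\delta=2^{-N}$, call the sets $\{u:i\delta\le f_\tau(u)<(i+1)\delta\}$ the cells of $\tau$, and let $p_i$ be their measures. Then $M_{f_\tau}(\delta)\le3\sum p_i^2$. If $M_{f_\tau}(\delta)$ is not $O(\delta^\alpha)$, it follows that $\sum p_i^2\ge2\delta^\alpha$ for infinitely many $N$.

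Cells with $p_i\le\delta$ contribute at most $\delta\le\delta^\alpha$ to this sum. Sort the others into the classes $y<p_i\le2y$, for $y\in\{2^{-1},\dots,2^{-N}\}$. For some such $y$, at least

$$H=\big\lceil\delta^\alpha/(4Ny^2)\big\rceil$$

cells have measure greater than $y$. Let $B_{N,y}$ be the set of all $\tau$ with this last property. We cover $B_{N,y}$ by intervals.

For $\tau\in B_{N,y}$, choose a set $S_\tau$ of measure exactly $Hy$ inside the union of $H$ cells. On the intersection of a cell of $\tau$ and a cell of $\tau'$, the function $(\tau-\tau')q$ stays in an interval of length $2\delta$. By (1.3),

$$\lambda(S_\tau\cap S_{\tau'})\le2LH^2\delta/|\tau-\tau'| .$$

Let $\tau_1<\dots<\tau_k$ be points of $B_{N,y}$ with gaps at least $\varepsilon=H\delta/y$. Then $\lambda(S_{\tau_i}\cap S_{\tau_j})\le2LHy/|i-j|$ for $i\ne j$. The Cauchy-Schwarz inequality gives

$$(kHy)^2\le\int_0^1\Big(\sum_i1_{S_{\tau_i}}\Big)^2\le kHy\{1+4L(1+\log k)\}.$$

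Since $Hy\ge2^{-N}$, this implies first $\log k\le CN$ and then $k\le CN/(Hy)$. Taking a maximal family, we cover $B_{N,y}$ by at most $CN/(Hy)$ intervals of length $2\varepsilon$.

Let $\alpha/(2-\alpha)<d\le1/3$. Such $d$ exist because $\alpha<1/2$. The sum of the $d$th powers of the lengths is at most

$$CN\delta^dH^{d-1}y^{-1-d}=CN\delta^d(Hy^2)^{-(1+d)/2}H^{(3d-1)/2}\le CN^2\delta^{\,d-\alpha(1+d)/2}.$$

The last exponent is positive, so the bounds are summable over $y$ and $N$. The set of $\tau$ lying in $\bigcup_yB_{N,y}$ for infinitely many $N$ therefore has $d$-dimensional Hausdorff measure zero. ∎

**Proof of Lemma 2.5.** Choose $t>s$ so close to $s$ that $3t<r$ and $t(1+2/r)/(2s+1)<\beta$. For a sequence of levels $l_j$, put

$$\delta_j=2^{-tl_j},\qquad n_j=\lceil2^{(2s+1)l_j}\rceil,\qquad k_j=\lceil(tl_j+\log_2l_j)/r\rceil .$$

Choose the levels so that $k_j<l_j<k_{j+1}$, $l_{j+1}\ge2l_j$ and $\sum\delta_j\le1/4$. When $j$ is understood we drop it and write $w=w_{k_j}$. As $j\to\infty$,

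$$2^{-rk}+\sum_{i>j}\delta_i=o(\delta),\qquad2^{-l}=o(w^3),\qquad n^{-\beta}=o(\delta w^2). \tag{A.3}$$

*The random density.* For an interval $I$ with children $I'$ and $I''$, put $\psi_I=\chi_{I'}-\chi_{I''}$. We take the functions $\chi_I$ of one level to be translates of each other, so that $\int\psi_I=0$. For $\xi_I\in[-1,1]$ let

$$g=g^0+\sum_j\delta_j\sum_{I\in\mathcal I_{l_j}}\xi_I\psi_I .$$

By (2.2) the series converges in $C^{t'}$ for every $t'<t$. Hence $g\in\mathcal G_s$ and $g\ge1/2$.

Fix an integer $N$ with $(t-s)(N+1)>1$. Let $\mu_{-1}\ne\mu_1$ be symmetric probability measures on $[-1,1]$ with the same first $N$ moments. For example, take the uniform law and its Gauss quadrature with $N$ nodes. Put $\mu_0=(\mu_1+\mu_{-1})/2$ and $\bar\mu=(\mu_1-\mu_{-1})/2$. Then $\mu_\omega=\mu_0+\omega\bar\mu$ for $\omega\in\{-1,0,1\}$.

Independently for each $j$ and each $Q\in\mathcal I_{k_j}$, draw $\omega_Q$ uniformly from $\{-1,0,1\}$. Given $\omega_Q$, let the $\xi_I$ with $I\in\mathcal I_{l_j}$ and $I\subset Q$ be i.i.d. with law $\mu_{\omega_Q}$.

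Now fix $x$ and $j$. Put $Q=Q_k(x)$ and $\mathcal A=\{I\in\mathcal I_l:I\subset Q\}$. We condition on all $\xi_I$ with $I\notin\mathcal A$. Every estimate below is uniform in these values. We have

$$g_{\theta_x}=f+\delta'\sum_{I\in\mathcal A}\xi_I\psi_I,\qquad\delta'=(1-\theta_x)\delta\in[\delta/2,\delta],$$

where $f$ is now a fixed density. The perturbations of earlier stages are constant on $Q$. Those of stage $j$ with $I\notin\mathcal A$ vanish on $Q$. By Lemma 2.4(a) and (A.3), the oscillation of $f$ on $Q$ is $o(\delta)$.

*Separation.* Let $\bar J(\omega)$ be the conditional mean of $J(g_{\theta_x})$ given $\omega_Q=\omega$. We compute its second difference in $\omega$. This removes the interaction between $Q$ and the rest of $[0,1]$, where $f$ may take similar values.

The conditional mean of $|g_{\theta_x}(u)-g_{\theta_x}(v)|$ is affine in $\omega$, unless $\psi_{I_1}(u)\psi_{I_2}(v)\ne0$ for two distinct $I_1,I_2\in\mathcal A$. In that case it is quadratic in $\omega$, with leading coefficient

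$$\Gamma(u,v)=\iint\big|f(u)-f(v)+\delta'(y\psi_{I_1}(u)-z\psi_{I_2}(v))\big|\,\bar\mu(dy)\bar\mu(dz).$$

The measure $\bar\mu$ has total mass $0$ and total variation at most $1$. Hence $|\Gamma|\le2\delta$.

Let $Q^*$ be the union of the intervals of level $l+1$ in $Q$. If in addition $u,v\in Q^*$, then $\psi_{I_1}(u)$ and $\psi_{I_2}(v)$ equal $\pm1$. By the symmetry of $\bar\mu$,

$$\Gamma(u,v)=-c_0\delta'+o(\delta),\qquad c_0=-\iint|y-z|\,\bar\mu(dy)\bar\mu(dz)=2\int_{-1}^1\bar\mu([-1,y])^2dy>0 .$$

We have $\lambda(Q^*)=2^{l+1-k}w_{l+1}=(1+o(1))w$. The remaining part of the supports of the $\psi_I$, $I\in\mathcal A$, has measure at most $2^{l+2-k}\eta_{l+1}=o(w)$. Pairs $(u,v)$ in the support of the same $\psi_I$ have measure $O(2^{-l}w)=o(w^2)$. Integrating, we obtain

$$\bar J(1)-2\bar J(0)+\bar J(-1)=-(1+o(1))\,c_0\delta'w^2 .$$

Put $\varepsilon=c_0\delta w^2/20$. For large $j$, two of the three values $\bar J(\omega)$ differ by at least $4\varepsilon$.

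*Concentration.* Changing one $\xi_I$ changes $J(g_{\theta_x})$ by at most $C\delta2^{-l}$, and $\#\mathcal A=2^{l-k}$. By the Efron-Stein inequality and (A.3), the variance of $J(g_{\theta_x})$ given $\omega_Q$ is at most $C\delta^22^{-l}w=o(\varepsilon^2)$. Thus

$$P\{|J(g_{\theta_x})-\bar J(\omega_Q)|>\varepsilon\}\to0. \tag{A.4}$$

*Indistinguishability.* Let $\mathbb P_\omega$ be the law of the data given $\omega_Q=\omega$. Likelihood ratios depend on the data only through $F(Y_1),\dots,F(Y_m)$.

Take one $I\in\mathcal A$ and freeze all other coefficients. The grade density is then $p+\xi_I\delta'\psi_I$, where $p\ge1/4$ is a density. Put $\zeta=\delta'\psi_I/p$. The likelihood ratio with respect to $p$ is

$$\prod_{i=1}^m\{1+\xi_I\zeta(F(Y_i))\}=\sum_{i=0}^m\xi_I^{\,i}e_i,$$

where $e_i$ is the $i$th elementary symmetric polynomial in $\zeta(F(Y_1)),\dots,\zeta(F(Y_m))$. Since $\int\zeta p=0$,

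$$E_pe_i^2=\binom mi\Big(\int\zeta^2p\Big)^i\le(Cm\delta^22^{-l})^i\le(C2^{-2(t-s)l})^i .$$

Average over $\xi_I$ under two of the laws $\mu_\omega$. The terms with $i\le N$ agree, so the two mixtures are at $L_1$ distance at most

$$2\sum_{i>N}(E_pe_i^2)^{1/2}\le C2^{-(t-s)(N+1)l}.$$

Now change the laws of the at most $2^l$ coefficients one at a time. By the choice of $N$, the total variation distance between any two of the $\mathbb P_\omega$ tends to $0$.

*Conclusion.* For the two separated values of $\omega$, the events $\{|T_n-\bar J(\omega)|<2\varepsilon\}$ are disjoint. Their probabilities under the respective $\mathbb P_\omega$ therefore sum to at most $1+o(1)$. Hence $|T_n-\bar J(\omega_Q)|\ge2\varepsilon$ with probability at least $1/3-o(1)$. By (A.4), the same lower bound holds for the event $|T_n-J(g_{\theta_x})|\ge\varepsilon$. By (A.3), $\varepsilon>n^{-\beta}$ for large $j$. Averaging over the conditioning completes the proof. ∎

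**Proof of Theorem 3.1(c).** Put $\delta=n^{-(2-\gamma)/4}/\log n$ and $w=(\delta/\log n)^{1/r}$. The assumption on $r$ says that $(2-\gamma)(1+2/r)/4<\gamma$, and it implies $r>6$. Together with $b=O(\rho_n^{\gamma/2})$ this gives

$$\delta=o((nb)^{-1/2}),\qquad b=o(w),\qquad\rho_n^\gamma=o(\delta w^2). \tag{A.5}$$

Let $Q$ be an interval of length $w$ on which $f$ oscillates by at most $Cw^r=o(\delta)$. Define

$$a_n(u)=\int\operatorname{sgn}(f(u)-f(v))\,1\{(u,v)\notin Q^2\}\,dv .$$

In $J(f+Z)$, use the triangle inequality on $Q^2$. Outside $Q^2$, use $|y|\ge y\operatorname{sgn}(f(u)-f(v))$. This yields

$$J(f+Z)-J(f)\ge\frac12\iint_{Q^2}|Z(u)-Z(v)|\,du\,dv+\int a_nZ-o(\delta w^2). \tag{A.6}$$

Consider $u,v\in Q\cap\,]Ab,1-Ab[$ with $|u-v|>2Ab$. By (A.5), these pairs fill a proportion $1-o(1)$ of $Q^2$. Put $\phi=K_b(u-\cdot)-K_b(v-\cdot)$. In the notation of the proof of Lemma 2.1, $Z(u)-Z(v)$ is a constant plus $m^{-1}\sum_i\phi_{R_i}$, and $|\phi_j|\le C/b$.

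Apply (A.2), with $x=\log n$, to constant multiples of $\phi$ and of the step function equal to $b\phi_j^2$ on $\Delta_j$. The integral of this step function tends to $2\int K^2$. With probability tending to $1$, uniformly in $(u,v)$,

$$\Big|\sum_j\phi_jp_j\Big|\le C,\qquad b\sum_j\phi_j^2p_j\ge(\inf f)\int K^2 .$$

On this event the conditional variance of $\phi_{R_1}$ is at least $c/b$ for large $n$. The Berry-Esseen theorem, applied conditionally, gives

$$P\{|Z(u)-Z(v)|\le\delta\}\le C\delta(nb)^{1/2}+C(nb)^{-1/2}+o(1)\to0$$

uniformly over these pairs.

By Fubini's theorem and Markov's inequality, with probability tending to $1$ we have $|Z(u)-Z(v)|>\delta$ on at least half of $Q^2$. Then (A.5), (A.6) and Lemma 3.1 give $P\{\hat J-J(f)\ge\delta w^2/5\}\to1$. The claim follows from (A.5). ∎

**Proof of Theorem 3.1(d).** Put $e_n(b)=EJ(W_b\tilde f_n)$ for $n^{-1/4}\le b\le1/\log n$. We first show that, with constants not depending on $b$,

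$$P\{|J(W_b\tilde f_n)-e_n(b)|>C\rho_n^{1/2}\}\le Cn^{-2}. \tag{A.7}$$

We use the notation of the proof of Lemma 2.1. The operator $W_b$ is a contraction of $L_1$, so changing one $R_i$ changes $J(W_b\tilde f_n)$ by at most $2/m$. Let $\Phi(p)$ be the conditional mean of this variable given the first sample, where $p=(p_j)$. By McDiarmid's inequality, the variable is within $C\rho_n^{1/2}$ of $\Phi(p)$, except with probability $Cn^{-2}$.

A maximal coupling of the $R_i$ shows that $|\Phi(p)-\Phi(p')|\le\sum|p_j-p_j'|$ on the simplex. Extend $\Phi$ to $\mathbb R^{n+1}$ with the same Lipschitz constant, and put $p_j^*=f(j/n)V_j/(n+1)$. By (A.1),

$$\sum_j|p_j-p_j^*|\le C\kappa+C\Big|1-\frac1{n+1}\sum_jV_j\Big|\le C\rho_n^{1/2},$$

again except with probability $Cn^{-2}$.

The martingale differences of $\Phi(p^*)$ with respect to $V_0,\dots,V_n$ are bounded in absolute value by $C(V_j+1)/n$. Their conditional moment generating functions are thus at most $\exp(Cz^2/n^2)$ for $|z|\le cn$. By Chernoff's bound, $\Phi(p^*)$ is within $C\rho_n^{1/2}$ of its mean, except with probability $Cn^{-2}$. So $J(W_b\tilde f_n)$ concentrates at this rate around a constant. Since it takes values in $[0,1]$, the constant may be replaced by $e_n(b)$. This proves (A.7).

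Next, integrate the tail bound of Lemma 2.1, using the deterministic bound $2B$ beyond $x=n/B$. This gives $E|\int a_fZ|\le Cn^{-1/2}$ and $E\|Z\|_1\le C(nb)^{-1/2}$. From $J(\hat f)\ge\int a_f\hat f$ and (3.3),

$$e_n(n^{-1/4})\ge J(f)-C\rho_n^{1/2}.$$

Since $W_b$ integrates to $1$ in each variable, Jensen's inequality gives $J(W_bf)\le J(f)$. Hence $J(\hat f)\le J(f)+\|Z\|_1$, and

$$e_n(1/\log n)\le J(f)+C\rho_n^{1/2}.$$

The function $e_n$ is continuous. So there is $b_n\in[n^{-1/4},1/\log n]$ with $|e_n(b_n)-J(f)|\le C\rho_n^{1/2}$. This sequence is admissible. The result follows from (A.7), the Borel-Cantelli lemma and (3.1). ∎
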